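\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\dv}{{\mathbf d}}
\newcommand{\Ac}{{\mathcal A}}
\newcommand{\Ec}{{\mathcal E}}
\newcommand{\Gc}{{\mathcal G}}
\newcommand{\Hc}{{\mathcal H}}
\newcommand{\Ic}{{\mathcal I}}
\newcommand{\Jc}{{\mathcal J}}
\newcommand{\Lc}{{\mathcal L}}
\newcommand{\Pc}{{\mathcal P}}
\newcommand{\Qc}{{\mathcal Q}}
\newcommand{\Rc}{{\mathcal R}}
\newcommand{\Sc}{{\mathcal S}}
\newcommand{\Tc}{{\mathcal T}}
\newcommand{\nsf}{{\mathsf n}}
\newcommand{\rsf}{{\mathsf r}}
\newcommand{\Bsf}{{\mathsf B}}
\newcommand{\Hsf}{{\mathsf H}}
\newcommand{\Ksf}{{\mathsf K}}
\newcommand{\Msf}{{\mathsf M}}
\newcommand{\Nsf}{{\mathsf N}}
\newcommand{\Rsf}{{\mathsf R}}
\newcommand{\Rlin}{\Rsf_{\rm lin}}
\newcommand{\Rsh}{\Rsf_{\rm Sh}}
\newcommand{\Rcut}{\Rsf_{\rm cut}}
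\newcommand{\EE}{{\mathbb E}}
\newcommand{\FF}{{\mathbb F}}

\begin{document}

\title{Linear Delivery Can Be Polynomially Far from Every Shannon-Type Outer Bound in Relay Networks with End-User Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server with $\Nsf$ files reaches $\Ksf$ users through a layer of relays. Each user caches $\Msf$ files, where $1\le\Msf\le\Nsf/3$, and listens to its own subset of the relays. Unlike in a combination network, the subsets are arbitrary. Let $\nsf=\Nsf/\Msf$. The main result is a lower bound on the max-link load of all schemes with \emph{linear delivery}, for any finite field, any file length and any placement. With two relays per user and $\Ksf\ge\nsf$, the best linear load is shown to be $\Theta(\sqrt{\nsf})$ whenever at least a fraction $\Ksf^{-1/\log\nsf}$ of the relay pairs have a user, however these pairs are chosen. In contrast, on every two-hop network, Shannon-type inequalities improve the cut-set bound by at most a factor of $48$. As a result, there are networks with two relays per user on which every linear scheme exceeds every Shannon-type outer bound by a factor $\Omega(\sqrt{\nsf}/\log\nsf)$. For two relays per user this is the largest possible gap, up to the logarithm. Whether nonlinear delivery can close it is left open.
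\end{abstract}

\section{Introduction}
\label{sec:intro}
Memory at the edge of a network can be traded for bandwidth. The caches are filled before the requests are known (\emph{placement}), and the server later sends whatever is still missing (\emph{delivery}). Maddah-Ali and Niesen (MAN)~\cite{man} considered one broadcast link shared by users who each cache $\Msf$ out of $\Nsf$ files. They showed that a load of $\nsf=\Nsf/\Msf$ files suffices for any number of users, and that a cut-set bound is tight to within a constant factor. A refined converse brought the factor down to about two~\cite{yma}. One may hope that cuts also determine the order of the load when there are relays. This paper shows that, for linear codes, they do not.

\paragraph*{\textbf{Relay networks}}
In a two-hop network the server feeds $\Hsf$ relays, and each of $\Ksf$ users listens to some of them. The standard test case is the \emph{combination network}~\cite{ji}, which has one user for every $\rsf$-subset of the relays. In a real system most subsets have no user. We therefore allow arbitrary connectivity, with particular attention to subnetworks of the combination network.

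\paragraph*{\textbf{Past work on achievable schemes}}
Schemes for combination networks use uncoded placement~\cite{ji,wanbounds,wantopology,pda}, MDS-coded placement~\cite{zy}, or the asymmetric coded placement of Wan, Tuninetti, Ji and Piantanida~\cite{source}. Random and arbitrary connectivity were considered in~\cite{mital,bayat}. Each of these schemes can be implemented so that the server sends linear functions of the files over a finite field.

\paragraph*{\textbf{Past work on outer bounds}}
The cut-set bound of~\cite{ji} merges a set of relays into one link and applies a shared-link converse. For uncoded placement it was improved in~\cite{wanbounds} by further uses of submodularity. These bounds are of \emph{Shannon type}: they follow from the basic entropy inequalities, and so are implied by a linear program~\cite{yeung,tian}. The authors of~\cite{source} asked whether some known scheme for the combination network is within a constant factor of some known outer bound. We take up this question for the general relay networks that motivated it. To the best of our knowledge, no converse for these networks was known to exceed the cut-set bound by an unbounded factor, even for linear delivery.

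\paragraph*{\textbf{Contributions}}
Throughout, $1\le\Msf\le\Nsf/3$.
\begin{itemize}
\item Theorem~\ref{thm:main} is a converse for linear delivery with arbitrary placement. A cut can exploit only about $\nsf$ users. The new bound exploits $\nsf^m$ users for any $m$, at the price of an $m$-th root and a constant that does not depend on $m$.
\item Corollary~\ref{cor:order} determines the best linear load, up to an absolute constant, for all networks with two relays per user and $\Ksf\ge\nsf$ in which at least a fraction $\Ksf^{-1/\log\nsf}$ of the pairs are present.
\item Theorem~\ref{thm:shannon} shows that the Shannon linear program is within a factor of $48$ of the cut-set bound on every two-hop network.
\item Corollary~\ref{cor:gap} gives networks on which all Shannon-type bounds are at most $12$ while every linear scheme has load $\Omega(\Ksf^{1/16})$, and networks on which the gap is $\Omega(\sqrt{\nsf}/\log\nsf)$. For every $\rsf\ge2$, a gap polynomial in $\nsf$ is typical of large, suitably sparse random subnetworks.
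\end{itemize}
So for general relay networks the question of~\cite{source} has a negative answer for all linear schemes and all Shannon-type bounds, known or not.

\paragraph*{\textbf{Related techniques}}
Blasiak, Kleinberg and Lubetzky~\cite{bkl} obtained polynomial gaps in index coding by taking products of instances. Here the network is fixed, and we multiply its codes for different demands. Tensor products have been used to derive linear rank inequalities~\cite{berczi} and to study codes with locality~\cite{ag}. The exponent in Theorem~\ref{thm:main} is governed by the log-density of~\cite{dks}, and one step of its proof is in the spirit of the Harder--Narasimhan filtration~\cite{hn}. Theorem~\ref{thm:shannon} is a barrier of the kind that Csirmaz~\cite{csirmaz} proved for secret sharing, and its polymatroid is modeled on Hrushovski's predimension~\cite{hrushovski}.

\paragraph*{\textbf{Paper Organization}}
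The model and the existing outer bounds are set out in Section~\ref{sec:model}. All results are stated and proved in Section~\ref{sec:main}. Section~\ref{sec:conclusion} discusses what remains open.

\section{System Model and Related Results}
\label{sec:model}

\subsection{Notation}
We write $[a]=\{1,\dots,a\}$ and take logarithms to base two. For subspaces $A,A'$ of a finite-dimensional space, let
\[
\dim(A\,|\,A'):=\dim(A+A')-\dim A'.
\]
This equals $\dim A-\dim(A\cap A')$. Like conditional entropy, it obeys the chain rule and does not increase when $A'$ grows. For a family of subspaces $(A_x)$ and a set of indices $\Tc$, let $A_\Tc:=\sum_{x\in\Tc}A_x$.

\subsection{System Model}
User $k\in[\Ksf]$ listens to a nonempty set $\Hc_k\subseteq[\Hsf]$ of relays, and different users have different sets. Links are noiseless and orthogonal, and relays have no cache. If $|\Hc_k|=\rsf$ for all $k$, we speak of an \emph{$\rsf$-subnetwork}, with \emph{density} $\Ksf/\binom{\Hsf}{\rsf}$. Density one gives the combination network. For a set $\Sc$ of users let $\Hc_\Sc:=\bigcup_{k\in\Sc}\Hc_k$, and put
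\begin{equation}
\Delta(x):=\max_{1\le|\Sc|\le x}\frac{|\Sc|}{|\Hc_\Sc|}.
\end{equation}
We assume $1\le\Msf\le\Nsf/3$, so that $\nsf=\Nsf/\Msf\ge3$.

The files $F_1,\dots,F_\Nsf$ are independent and uniform on $\FF^\Bsf$ for a finite field $\FF$. The cache $Z_k$ is any function of the files with at most $|\FF|^{\Msf\Bsf}$ values. On demand $\dv\in[\Nsf]^\Ksf$, relay $h$ receives a message $X_h^\dv$ of at most $\Rsf\Bsf$ symbols. User $k$ estimates $F_{d_k}$ from $Z_k$ and $(X_h^\dv:h\in\Hc_k)$. Forwarding the whole message does not raise the max-link load, so processing at the relays need not be modeled.

A load $\Rsf$ is achievable if, for every $\delta>0$, there is a scheme over some field, with $\Bsf\ge1/\delta$, in which each user errs with probability at most $\delta$ on each demand. The infimum of such loads is $\Rsf^\star$.

The delivery is \emph{linear} if every symbol of every $X_h^\dv$ is an $\FF$-linear form in the files, with coefficients that may depend on $\dv$. Caches and decoders remain arbitrary. The infimum under this restriction is $\Rlin$.

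\subsection{The Cut-Set Bound and Shannon-Type Bounds}
\paragraph*{Cut-set bound}
As in~\cite{ji}, we apply the converse of~\cite{man} to the links into $\Hc_\Sc$. This shows that $\Rsf^\star$ is at least
\begin{equation}
\Rcut:=\max_{1\le|\Sc|\le\Nsf}\frac{|\Sc|}{|\Hc_\Sc|}
\left(1-\frac{\Msf}{\lfloor\Nsf/|\Sc|\rfloor}\right).
\label{eq:cut}
\end{equation}
If $|\Sc|\le\nsf/3$, then $\lfloor\Nsf/|\Sc|\rfloor\ge\lfloor3\Msf\rfloor\ge2\Msf$. Hence
\begin{equation}
\Rcut\ge\Delta(\nsf/3)/2.
\label{eq:cutdelta}
\end{equation}

\paragraph*{Shannon-type bounds}
A \emph{polymatroid} is a monotone submodular set function that vanishes on the empty set. We use entropy notation for it. Let $\Rsh$ be the least $\Rsf$ for which some polymatroid $f$, on the set of all symbols $F_i$, $Z_k$ and $X_h^\dv$, has the following properties. Any $a$ files have value $a$, the whole ground set has value $\Nsf$, and for all $k,h,\dv$,
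\begin{gather*}
f(Z_k)\le\Msf,\qquad f(X_h^\dv)\le\Rsf,\\
f\big(F_{d_k}\,\big|\,Z_k,(X_h^\dv)_{h\in\Hc_k}\big)=0.
\end{gather*}
This is the best Shannon-type outer bound. Symmetry constraints do not change it, because a feasible $f$ can be averaged over the symmetries of the problem. We have
\begin{equation}
\Rcut\le\Rsh\le\Rsf^\star\le\Rlin.
\label{eq:chain}
\end{equation}

\paragraph*{Limitation}
The terms of~\eqref{eq:cut} with $|\Sc|\ge\nsf$ give nothing, since $\nsf$ caches can hold the entire library. In a large combination network with $\rsf=2$, one finds $\nsf/3$ users on $O(\sqrt{\nsf})$ relays, so $\Rcut=\Omega(\sqrt{\nsf})$. If most users are removed at random, these small dense pieces disappear and $\Rcut$ falls to a constant, although every relay may still serve very many users. A better bound has to take large sets of users into account.

\section{Main Result}
\label{sec:main}

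\begin{thm}
\label{thm:main}
Let $\Gc_1,\dots,\Gc_v$ be sets of at most $g$ relays each. Let $\Sc$ be a nonempty set of users such that every $\Hc_k$ with $k\in\Sc$ has the form $\Gc_i\cup\Gc_j$. For every integer $m\ge1$ with $|\Sc|\le\nsf^m$,
\begin{equation}
\Rlin\ge\frac{c}{g}\left(\frac{|\Sc|}{v}\right)^{1/m},
\qquad c:=5\cdot10^{-6}.
\label{eq:main}
\end{equation}
In particular, every $2$-subnetwork satisfies
\[
\Rlin\ge c\,\sup_{m\ge1}\Delta(\nsf^m)^{1/m}.
\]
\end{thm}

The idea is visible for $m=2$, with empty caches and $TL$ files of one symbol each. Take $T^2$ left and $T^2$ right relays. Each user has one relay on each side, and each right relay has $L^2$ users. Label the right relays by $(\tau_1,\tau_2)\in[T]^2$, and the users of each by $(\lambda_1,\lambda_2)\in[L]^2$. In delivery $a\in\{1,2\}$, let a user request the file $w_a$ with index $(\tau_a,\lambda_a)$. It decodes $w_a=u_a+u'_a$, where $u_a$ comes from its left relay and $u'_a$ from its right relay. Then
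\begin{align*}
w_1\otimes w_2={}&u_1\otimes u_2\\
&+(u'_1\otimes w_2+w_1\otimes u'_2-u'_1\otimes u'_2).
\end{align*}
The tensors on the left are independent over all $T^2L^2$ users. The first term on the right spans at most $\Rsf^2$ dimensions per left relay. The bracket spans at most $2\Rsf L+\Rsf^2$ dimensions per right relay. Thus $L^2\le2\Rsf^2+2\Rsf L$, and $\Rsf\ge L/3$. This argument involves $(TL)^2$ users, although there are only $TL$ files.

In the proof we multiply $m$ deliveries one at a time. After each multiplication we pass to a subquotient, so that the losses per step do not grow with $m$.

\begin{IEEEproof}
Put $\gamma:=(|\Sc|/v)^{1/m}$. A single user in~\eqref{eq:cut} gives $\Rlin\ge1/(3g)$, so we may assume $\gamma\ge78$. Fix $\Rsf>\Rlin$, and let $\rho:=g\Rsf$ and $L:=\lfloor\gamma/78\rfloor\ge\gamma/156$. We show that
\begin{equation}
\rho\ge L/1248.
\label{eq:goal}
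\end{equation}
This implies~\eqref{eq:main}, because $156\cdot1248<1/c$. In proving~\eqref{eq:goal} we may assume $\rho\le L/12$.

\paragraph*{Choice of a subnetwork}
Form a bipartite graph on two copies of $[v]$. For each $k\in\Sc$, add one edge $(i,j)$ with $\Hc_k=\Gc_i\cup\Gc_j$. Different users give different edges. Repeatedly delete vertices of degree less than $|\Sc|/(2v)$. This removes fewer than $|\Sc|$ edges, so it leaves a nonempty graph with minimum degree at least $\gamma^m/2\ge(26L)^m\ge26$.

Call the larger side of this graph the right side. Its size $J$ satisfies $26\le J\le v$. Let $\Ic$ be the other side, and let $T:=\lfloor(J/26)^{1/m}\rfloor\ge1$. Keep a set $\Jc$ of exactly $26T^m$ right vertices, and exactly $(26L)^m$ edges at each of them. Denote the set of kept edges by $\Ec$, and the ends of an edge $e$ by $i(e)\in\Ic$ and $j(e)\in\Jc$. Then
\begin{align}
|\Ic|&\le J<26(2T)^m\le(52T)^m,\label{eq:Isize}\\
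26TL&\le v^{1/m}\gamma/3\le\nsf/3.\label{eq:colors}
\end{align}

\paragraph*{Removing the caches}
Let $\kappa:=\lfloor2\Msf\rfloor+1$, so that $2\Msf<\kappa\le3\Msf$. Fix a linear scheme of load $\Rsf$ with $\delta$ small enough that $\Msf+2\kappa\delta\le\kappa/2$. Let $E$ be the space of linear forms in the files, and let $b:=\kappa\Bsf$.

Call the elements of $[26T]\times[L]$ \emph{colors}. By~\eqref{eq:colors}, we can assign disjoint lists of $\kappa$ files to the colors. The symbols of the files of color $(\tau,\lambda)$ span a subspace $W_{\tau,\lambda}\subseteq E$ of dimension $b$, and these subspaces are independent.

Take any coloring $\chi$ of $\Ec$. Run $\kappa$ deliveries in which each user $e\in\Ec$ requests the files of color $\chi(e)$ in turn, and the other users make arbitrary requests. For a vertex $x$, let $V_x\subseteq E$ be spanned by the forms sent to the relays of $\Gc_x$ in these deliveries.

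By Fano's inequality, the files of color $\chi(e)$ have entropy at most $(\Msf+2\kappa\delta)\Bsf\le b/2$ symbols given the forms in $V_{i(e)}+V_{j(e)}$. By linearity this conditional entropy equals $\dim(W_{\chi(e)}\,|\,V_{i(e)}+V_{j(e)})$. So for every coloring there are subspaces $V_x$ with
\begin{equation}
\begin{gathered}
\dim V_x\le\rho b,\qquad \dim D_e\ge b/2,\\
\text{where } D_e:=W_{\chi(e)}\cap(V_{i(e)}+V_{j(e)}).
\end{gathered}
\label{eq:solvable}
\end{equation}
Nothing else about the scheme will be used.

\paragraph*{Families and covers}
A \emph{family} $Y=(Y_e)_{e\in\Ec}$ consists of subspaces of some finite-dimensional $\FF$-space. Let $Y[x]$ be the sum of the $Y_e$ over the edges at vertex $x$. Write $\EE_j$ and $\EE_e$ for uniform averages over $\Jc$ and $\Ec$, and put
\[
\sigma(Y):=\EE_j\dim Y[j].
\]
A \emph{cover} consists of a subspace $P_0$ and a subspace $P_j$ for each $j\in\Jc$. Its \emph{$(s,\ell)$-cost} is
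\[
\dim P_0+s\,\EE_j\dim P_j+s\ell\,\EE_e\dim(Y_e\,|\,P_0+P_{j(e)}).
\]
Let $\Psi_{s,\ell}(Y)$ be the least cost of a cover. The choices $(P_0,P_j)=(0,Y[j])$ and $(P_0,P_j)=(Y_\Ec,0)$ give
\begin{equation}
\Psi_{s,\ell}(Y)\le s\,\sigma(Y),\qquad
\Psi_{s,\ell}(Y)\le\sum_{i\in\Ic}\dim Y[i].
\label{eq:trivial}
\end{equation}
We call $Y$ \emph{$(s,\ell)$-tight} if the first inequality is an equality.

\paragraph*{Covers and random samples}
Let $\Tc\subseteq\Jc$ be a random set of vertices and $\Ac$ a random set of edges at these vertices. Suppose each vertex is in $\Tc$ with probability $s/|\Jc|$, and each edge is in $\Ac$ with probability $s\ell/|\Ec|$. For every cover,
\begin{align*}
\dim Y_\Ac\le{}&\dim P_0+\sum_{j\in\Tc}\dim P_j\\
&+\sum_{e\in\Ac}\dim(Y_e\,|\,P_0+P_{j(e)}).
\end{align*}
Taking expectations gives
\begin{equation}
\EE\dim Y_\Ac\le\Psi_{s,\ell}(Y).
\label{eq:samplelow}
\end{equation}

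An \emph{$(s,\ell)$-sample} is obtained by choosing a uniform $s$-subset of $\Jc$ and then, independently at each chosen vertex, a uniform $\ell$-subset of its edges. If $\Ac$ is such a sample, we claim that also
\begin{equation}
\Psi_{s,\ell}(Y)\le3\phi,\qquad \phi:=\EE\dim Y_\Ac.
\label{eq:samplehigh}
\end{equation}

We use the following fact. Let $(A_x)$ be a finite family of subspaces and $A'$ a further subspace. Let $\Tc$ be a uniform $s$-subset of the indices and $x$ an independent uniform index. Then
\begin{equation}
\EE\dim(A_x\,|\,A'+A_{\Tc\setminus\{x\}})\le\tfrac1s\,\EE\dim(A_\Tc\,|\,A').
\label{eq:increment}
\end{equation}
To see this, add the subspaces to $A'$ in a uniformly random order, and let $\mu_a$ be the expected gain in dimension at step $a$. The $\mu_a$ are nonincreasing. The right side of~\eqref{eq:increment} is the mean of $\mu_1,\dots,\mu_s$. The expectation on the left is $\mu_s$ given $x\in\Tc$, and $\mu_{s+1}$ given $x\notin\Tc$.

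To prove~\eqref{eq:samplehigh}, choose independently a uniform $\ell$-subset $\Lc_j$ of the edges at every $j\in\Jc$, and a uniform $s$-subset $\Tc\subseteq\Jc$. Put $A_j:=Y_{\Lc_j}$ and $P_0:=A_\Tc$, and let $P_j$ be a complement of $A_j\cap P_0$ in $A_j$. Then $\EE\dim P_0=\phi$. Applying~\eqref{eq:increment} to the $A_j$ gives
\[
\EE\,\EE_j\dim P_j\le\eta:=\EE\,\EE_j\dim(A_j\,|\,A_{\Tc\setminus\{j\}})\le\phi/s.
\]
Moreover $P_0+P_j=A_{\Tc\setminus\{j\}}+Y_{\Lc_j}$, and $\Lc_j$ is independent of $A_{\Tc\setminus\{j\}}$. Apply~\eqref{eq:increment} to the edges at $j$ with $A'=A_{\Tc\setminus\{j\}}$, and average over $j$. Since all right vertices have the same degree,
\[
\EE\,\EE_e\dim(Y_e\,|\,P_0+P_{j(e)})\le\eta/\ell.
\]
The expected cost of this cover is at most $3\phi$, which proves~\eqref{eq:samplehigh}.

\paragraph*{Induction hypothesis}
We show that for $a=0,\dots,m$ there is a $(T^a,(26L)^a)$-tight family $Y$ with
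\begin{equation}
\sigma(Y)\ge(Lb/24)^a,\qquad \max_{i\in\Ic}\dim Y[i]\le(\rho b)^a.
\label{eq:induction}
\end{equation}
For $a=0$, take $Y_e=\FF$ for all $e$. Then $\sigma(Y)=1$, and $\Psi_{1,1}(Y)\ge1$ by~\eqref{eq:samplelow}. Now let $Y$ be such a family for some $a<m$, and write $s=T^a$, $\ell=(26L)^a$ and $\sigma=\sigma(Y)$.

\paragraph*{Tensor step}
Partition $\Jc$ uniformly at random into $26T$ equal classes, indexed by $\tau$. Independently, partition the edges at each right vertex uniformly at random into $L$ equal classes, indexed by $\lambda$. This gives every edge a color $\chi(e)=(\tau,\lambda)$. Vertex classes have at least $s$ elements, and edge classes at least $\ell$.

Given $\chi$, choose $s$ vertices uniformly from each vertex class, and call the resulting set $\Tc$. At each of them choose $\ell$ edges uniformly from each edge class, and call the resulting set $\Ac$. All these choices are independent. Let $\Ac_{\tau,\lambda}$ be the part of $\Ac$ of color $(\tau,\lambda)$.

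When $\chi$ is random, each $\Ac_{\tau,\lambda}$ is an $(s,\ell)$-sample. By tightness and~\eqref{eq:samplehigh}, we can therefore fix $\chi$ so that
\begin{equation}
\EE\sum_{\tau,\lambda}\dim Y_{\Ac_{\tau,\lambda}}\ge26TL\cdot\frac{s\sigma}{3}.
\label{eq:goodcoloring}
\end{equation}
For this fixed $\chi$, each vertex is in $\Tc$ with probability $26Ts/|\Jc|$, and each edge is in $\Ac$ with probability $26Ts\cdot L\ell/|\Ec|$.

Take $V_x$ and $D_e$ from~\eqref{eq:solvable}, and define a family $U$ by
\[
C_e:=V_{i(e)}\cap(W_{\chi(e)}+V_{j(e)}),\qquad U_e:=Y_e\otimes C_e.
\]
At a left vertex $i$, all the $C_e$ lie in $V_i$. At a right vertex $j$ of class $\tau$, they all lie in $V_j+\sum_\lambda W_{\tau,\lambda}$, whose dimension is at most $(\rho+L)b\le13Lb/12$. With $\xi:=Lb\sigma/12$, this gives
\begin{equation}
\dim U[i]\le\rho b\dim Y[i],\qquad \sigma(U)\le13\xi.
\label{eq:Ulocal}
\end{equation}

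Since $D_e\subseteq C_e+V_{j(e)}$, we have
\begin{equation}
\sum_{e\in\Ac}Y_e\otimes D_e\ \subseteq\ U_\Ac+\sum_{j\in\Tc}Y[j]\otimes V_j.
\label{eq:contain}
\end{equation}
On the left, different colors contribute independent subspaces. Within one color, choose subspaces $\tilde Y_e\subseteq Y_e$ whose direct sum is $Y_{\Ac_{\tau,\lambda}}$. The spaces $\tilde Y_e\otimes D_e$ are then independent. So the left side of~\eqref{eq:contain} has dimension at least $\frac b2\sum_{\tau,\lambda}\dim Y_{\Ac_{\tau,\lambda}}$. The last sum in~\eqref{eq:contain} has expected dimension at most $26Ts\,\sigma\rho b$. By~\eqref{eq:samplelow}, \eqref{eq:goodcoloring} and $\rho\le L/12$,
\begin{align}
\Psi_{26Ts,\,L\ell}(U)&\ge\EE\dim U_\Ac\notag\\
&\ge26Ts\,\sigma b\,(L/6-\rho)\ge26Ts\,\xi.
\label{eq:Uglobal}
\end{align}

\paragraph*{Restoring tightness}
Let $s':=Ts$ and $\ell':=26L\ell$. Take a cover $(P_0,(P_j))$ of $U$ of least $(s',\ell')$-cost, and put
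\begin{align*}
\pi&:=\EE_j\dim P_j,\\
z&:=\dim P_0+s'\ell'\,\EE_e\dim(U_e\,|\,P_0+P_{j(e)}).
\end{align*}
By~\eqref{eq:trivial} and~\eqref{eq:Ulocal}, $z+s'\pi\le13s'\xi$. The $(26Ts,L\ell)$-cost of the same cover is $z+26s'\pi$, which is at least $26s'\xi$ by~\eqref{eq:Uglobal}. Subtracting gives
\begin{equation}
\pi\ge\xi/2=Lb\sigma/24.
\label{eq:pi}
\end{equation}

Let $Y'_e$ be the image of $U_e\cap(P_0+P_{j(e)})$ in the quotient by $P_0$. Then $\sigma(Y')\le\pi$, and $\dim Y'[i]\le\dim U[i]$ for $i\in\Ic$.

Consider any cover $(P'_0,(P'_j))$ of $Y'$. Let $\hat P_0$ be the preimage of $P'_0$, so that $\dim\hat P_0=\dim P_0+\dim P'_0$. Let $\hat P_j$ be a lift of $P'_j$ of the same dimension. For $j=j(e)$, the subspace $U_e\cap(P_0+P_j)$ has codimension $\dim(U_e\,|\,P_0+P_j)$ in $U_e$. Therefore
\begin{align*}
\dim(U_e\,|\,\hat P_0+\hat P_j)\le{}&\dim(U_e\,|\,P_0+P_j)\\
&+\dim(Y'_e\,|\,P'_0+P'_j).
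\end{align*}
It follows that
\[
z+s'\pi=\Psi_{s',\ell'}(U)\le z+\Psi_{s',\ell'}(Y').
\]
Together with~\eqref{eq:trivial}, this yields
\[
s'\pi\le\Psi_{s',\ell'}(Y')\le s'\sigma(Y')\le s'\pi.
\]
So $Y'$ is $(s',\ell')$-tight and $\sigma(Y')=\pi$. By~\eqref{eq:Ulocal} and~\eqref{eq:pi}, it satisfies~\eqref{eq:induction} for $a+1$.

\paragraph*{Final count}
For the family obtained at $a=m$, tightness, \eqref{eq:trivial} and~\eqref{eq:Isize} give
\[
T^m(Lb/24)^m\le|\Ic|(\rho b)^m\le(52T\rho b)^m.
\]
This is~\eqref{eq:goal}.
\end{IEEEproof}

\subsection{Order Optimality}
The next result needs only the density of the network, and no other information about which users are present.

\begin{cor}
\label{cor:order}
(a) Every $2$-subnetwork with $\Ksf\ge\nsf$ and density at least $\Ksf^{-\epsilon}$, where $\epsilon\ge0$, satisfies
\[
\tfrac{c}{6}\,\nsf^{1/2-\epsilon}\le\Rlin\le2\sqrt{\nsf}.
\]
In particular, $\Rlin=\Theta(\sqrt{\nsf})$ when $\epsilon\le1/\log\nsf$. The upper bound holds for all $2$-subnetworks.

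(b) Fix $\rsf\ge2$, $\nsf$ and $\epsilon\in(0,1)$. For all sufficiently large $\Hsf$, every $\rsf$-subnetwork of density at least $\Hsf^{-\epsilon}/2$ satisfies
\[
\Rlin\ge\tfrac{c}{\rsf}\,\nsf^{(1-\epsilon)/(2-\epsilon)}.
\]
\end{cor}

\begin{IEEEproof}
\paragraph*{Converse in (a)}
Let $p$ be the density, $m:=\lfloor\log\Ksf/\log\nsf\rfloor\ge1$ and $y:=\lfloor\nsf^m\rfloor\le\Ksf$. A random set of $v$ relays contains $p\binom v2$ of the sets $\Hc_k$ on average. Taking $v=\min\{\Hsf,\lceil\sqrt{2y/p}\rceil+1\}$, we find $y$ users on at most $4\sqrt{y/p}$ relays. Hence $\Delta(\nsf^m)\ge\sqrt{p\,\nsf^m}/6$, and Theorem~\ref{thm:main} gives $\Rlin\ge\frac c6\sqrt{\nsf}\,p^{1/(2m)}$. Since $2m\ge\log\Ksf/\log\nsf$, the last factor is at least $\nsf^{-\epsilon}$.

\paragraph*{Converse in (b)}
By averaging, some set $\Gc$ of $\rsf-2$ relays is contained in at least $\frac12\Hsf^{-\epsilon}\binom{\Hsf-\rsf+2}{2}$ of the $\Hc_k$. For large $\Hsf$, let $\Sc$ consist of $\lceil\Hsf^{2-\epsilon}/5\rceil$ of these users. Apply Theorem~\ref{thm:main} with the $\Hsf$ sets $\Gc\cup\{h\}$, with $g=\rsf-1$ and with $m=\lceil\log|\Sc|/\log\nsf\rceil$. The claim follows because $(|\Sc|/\Hsf)^{1/m}\to\nsf^{(1-\epsilon)/(2-\epsilon)}$ as $\Hsf\to\infty$.

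\paragraph*{Placement}
It remains to give a scheme for $\rsf=2$. Its only role here is to show that the converse cannot be improved. Let $t$ be the largest integer with $t(t-1)\le\Hsf(\Hsf-1)/\nsf$, so that $1\le t<\Hsf$. Split each file into equal subfiles indexed by the $t$-subsets $\Pc$ of the relays. User $k$ caches those with $\Hc_k\subseteq\Pc$, which is at most a fraction $1/\nsf$ of the library.

\paragraph*{Delivery}
For a pair $e$ of relays, let $G_{e,\Pc}$ be subfile $\Pc$ of the file requested by the user on $e$, or zero if there is no such user. For every $(t+1)$-set $\Qc\ni h$, relay $h$ receives
\[
\sum_{a\in\Qc\setminus\{h\}}G_{\{h,a\},\Qc\setminus\{a\}}.
\]
A user on $\{h,h'\}\subseteq\Qc$ has cached all terms with $a\ne h'$. It thus obtains all subfiles of its file whose index contains exactly one of its relays.

For every $(t+2)$-set $\Qc\ni h$, relay $h$ also receives
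\[
\Sigma_\Qc:=\sum_{e\subseteq\Qc}G_{e,\Qc\setminus e},\qquad
\Sigma^h_\Qc:=\sum_{e:\,h\in e\subseteq\Qc}G_{e,\Qc\setminus e}.
\]
(Sums of the first kind appear in~\cite{szg}.) In $\Sigma^h_\Qc+\Sigma^{h'}_\Qc-\Sigma_\Qc$, the pair $\{h,h'\}$ has coefficient one, the pairs meeting it in one relay cancel, and the remaining terms are cached. This supplies all other subfiles.

\paragraph*{Performance}
The load is
\[
\frac{\binom{\Hsf-1}{t}+2\binom{\Hsf-1}{t+1}}{\binom{\Hsf}{t}}
\le\frac{2(\Hsf-t)}{t+1}\le2\sqrt{\nsf},
\]
because $\big(\frac{t+1}{\Hsf}\big)^2\ge\frac{(t+1)t}{\Hsf(\Hsf-1)}>\frac1\nsf$.
\end{IEEEproof}

\subsection{Comparison between Theorem~\ref{thm:main} and Shannon-Type Bounds}
We first show that the limitation of the cut-set bound is shared by the entire linear program.

\begin{thm}
\label{thm:shannon}
Every two-hop network satisfies
\[
\Rcut\le\Rsh\le2\Delta(2\nsf)\le48\,\Rcut.
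\]
\end{thm}

\begin{IEEEproof}
Since $\lfloor\nsf/3\rfloor\ge\nsf/6$, passing to a subset of users shows that $\Delta(2\nsf)\le12\Delta(\nsf/3)$. The last inequality then follows from~\eqref{eq:cutdelta}. It remains to construct a feasible polymatroid with load $\rho:=2\Delta(2\nsf)$.

\paragraph*{Starting point}
Take the MAN shared-link scheme~\cite{man} for $\Ksf$ users with $t=\lfloor\Ksf/\nsf\rfloor$. Its caches have size $\Nsf t/\Ksf\le\Msf$. On demand $\dv$ it broadcasts a message $Q^\dv$ of size $(\Ksf-t)/(t+1)\le\nsf$, which has one coded subfile for each $(t+1)$-set of users. User $k$ needs only the part $Q^\dv_k$ indexed by the sets that contain $k$, and this part has size $1-t/\Ksf\le1$.

Start with the normalized entropy function of the files, the caches, and all $Q^\dv$ and $Q^\dv_k$. We adjoin the relay messages for one demand at a time, without changing any existing value.

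\paragraph*{Extension}
Fix $\dv$ and drop it from the notation. Let $f_0$ be the current polymatroid, with ground set $\Omega$. It satisfies $f_0(Q)\le\nsf$, $f_0(Q_k)\le1$ and $f_0(Q_k\,|\,Q)=0$. For $\Rc\subseteq[\Hsf]$ and a set $\Sc$ of at most $2\nsf$ users, write $X_\Rc=\{X_h:h\in\Rc\}$ and $Q_\Sc=\{Q_k:k\in\Sc\}$, and let
\[
\psi(\Rc,\Sc):=\rho\,|\Rc\cup\Hc_\Sc|-|\Sc|.
\]
The choice of $\rho$ ensures $\psi(\Rc,\Sc)\ge|\Sc|$. For $\Ac\subseteq\Omega$, define
\begin{multline}
f(\Ac,X_\Rc):=\min\Big\{f_0(\Ac,Q),\\
\min_{|\Sc|\le2\nsf}\big[f_0(\Ac,Q_\Sc)+\psi(\Rc,\Sc)\big]\Big\}.
\label{eq:ext}
\end{multline}
This function is monotone, and every term in~\eqref{eq:ext} is at least $f_0(\Ac)$. Taking $\Sc=\emptyset$ shows that $f$ extends $f_0$ and that $f(X_h)\le\rho$. The first term shows that the whole ground set still has value $\Nsf$.

Call $(\Ac,\Rc)$ \emph{full} if the first term attains the minimum. If it is not full, then any minimizing $\Sc$ satisfies
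\[
f_0(\Ac)+|\Sc|<f_0(\Ac,Q)\le f_0(\Ac)+\nsf,
\]
and so $|\Sc|<\nsf$.

\paragraph*{Submodularity}
Consider $(\Ac_1,\Rc_1)$ and $(\Ac_2,\Rc_2)$. If both are full, use the first term for their union and for their intersection.

If neither is full, take minimizers $\Sc_1$ and $\Sc_2$. Then $|\Sc_1\cup\Sc_2|\le2\nsf$, so we may use $\Sc_1\cup\Sc_2$ for the union and $\Sc_1\cap\Sc_2$ for the intersection. This suffices, because $f_0(\Ac,Q_\Sc)$ and $|\Rc\cup\Hc_\Sc|$ are jointly submodular in $(\Ac,\Rc,\Sc)$, and $|\Sc|$ is modular.

If only the first is full, let $\Sc$ be a minimizer for the second. Since $f_0(Q_\Sc\,|\,Q)=0$,
\begin{multline*}
f_0(\Ac_1,Q)+f_0(\Ac_2,Q_\Sc)\\
\ge f_0(\Ac_1\cup\Ac_2,Q)+f_0(\Ac_1\cap\Ac_2,Q_\Sc).
\end{multline*}
Adding $\psi(\Rc_2,\Sc)\ge\psi(\Rc_1\cap\Rc_2,\Sc)$ gives the required inequality.

\paragraph*{Decoding}
We claim that $f(Q_k,X_{\Hc_k})\le f(X_{\Hc_k})$. If $(\emptyset,\Hc_k)$ is full, this follows from $f_0(Q_k\,|\,Q)=0$. Otherwise take a minimizer $\Sc$. If $k\in\Sc$, the same $\Sc$ proves the claim. If $k\notin\Sc$, add $k$ to $\Sc$, which is allowed since $|\Sc|<\nsf$. This raises the $f_0$ term by at most one and lowers $\psi$ by exactly one.

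Thus $f(Q_k\,|\,X_{\Hc_k})=0$. As $f_0(F_{d_k}\,|\,Z_k,Q_k)=0$, the decoding constraint holds.
\end{IEEEproof}

The starting polymatroid comes from an uncoded placement, and its subfiles may be included in the ground set. So $2\Delta(2\nsf)$ also limits Shannon-type bounds that assume uncoded placement.

\begin{cor}
\label{cor:gap}
(a) For every $\nsf\ge3$ and every integer $m\ge3$, there is a $2$-subnetwork with $\Ksf=\lfloor\nsf^m\rfloor$ users such that
\[
\Rsh\le2(m+2),\qquad \Rlin\ge\tfrac c2\,\nsf^{1/2-1/m}.
\]

(b) The supremum of $\Rlin/\Rsh$ over all $2$-subnetworks is $\Omega(\sqrt{\nsf}/\log\nsf)$ and at most $6\sqrt{\nsf}$.

(c) Fix $\rsf\ge2$, $\nsf$ and $\epsilon\in(0,1)$. Keep each user of the combination network independently with probability $\Hsf^{-\epsilon}$. With probability tending to one as $\Hsf\to\infty$,
\[
\Rsh\le2/\epsilon,\qquad \Rlin\ge\tfrac c\rsf\,\nsf^{(1-\epsilon)/(2-\epsilon)}.
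\]
\end{cor}

\begin{IEEEproof}
(a) Let $\Hsf:=\lceil2\nsf^{m/2+1}\rceil+1\le3\nsf^{m/2+1}$ and $\beta:=m+2$. Put a user on each pair of relays independently with probability $p=\nsf^{-2}$. The expected number of users is at least $2\nsf^m$. By Chebyshev's inequality, there are fewer than $\nsf^m$ users with probability at most $2/\nsf^m<1/2$.

If $\Delta(2\nsf)\ge\beta$, then for some $v\le2\nsf/\beta$ there are $v$ relays that contain $\beta v$ of the sets $\Hc_k$. This has probability at most
\[
\sum_{1\le v\le2\nsf/\beta}\Hsf^v\Big(\frac{{\rm e}\,vp}{2\beta}\Big)^{\beta v}
\le\sum_{v\ge1}(\Hsf\nsf^{-\beta})^v\le\sum_{v\ge1}3^{-v}=\frac12.
\]
So some outcome avoids both events. Keep $\lfloor\nsf^m\rfloor$ of its users. Theorem~\ref{thm:shannon} gives $\Rsh\le2\beta$. Since $\Ksf/\Hsf\ge\nsf^{m/2-1}/6$ and $6^{1/m}<2$, Theorem~\ref{thm:main} gives the bound on $\Rlin$.

(b) For the lower bound, take $m=\lceil\log\nsf\rceil+1$ in (a). For the upper bound, Corollary~\ref{cor:order} gives $\Rlin\le2\sqrt{\nsf}$, and a single user in~\eqref{eq:cut} gives $\Rsh\ge1/3$.

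(c) The expected number of sets of $u$ users on $v$ relays is $O(\Hsf^{v-\epsilon u})$. This tends to zero for each of the finitely many pairs with $u\le2\nsf$ and $v<\epsilon u$. So with probability tending to one we have $\Delta(2\nsf)\le1/\epsilon$, and by Chebyshev's inequality the density is at least $\Hsf^{-\epsilon}/2$. Now apply Theorem~\ref{thm:shannon} and Corollary~\ref{cor:order}(b).
\end{IEEEproof}

For example, $m=4$ in (a) gives $\Rsh\le12$ and $\Rlin\ge\frac c2\Ksf^{1/16}$, so the gap is also polynomial in the size of the network. The constant $c$ has not been optimized. These results concern scaling, and they do not improve the numerical bounds for small networks.

\section{Conclusions}
\label{sec:conclusion}
For $1\le\Msf\le\Nsf/3$, Shannon-type outer bounds for a two-hop network are determined, up to a constant, by its sets of $O(\Nsf/\Msf)$ users. The load of linear delivery is also constrained by much larger sets. With two relays per user, removing users from a large combination network can lower every Shannon-type bound to $O(\log(\Nsf/\Msf))$ while the best linear load stays at $\Theta(\sqrt{\Nsf/\Msf})$.

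The converse relies on linear delivery, and we have not determined $\Rsf^\star$. By~\eqref{eq:chain} and Corollary~\ref{cor:gap}, at least one of the ratios $\Rlin/\Rsf^\star$ and $\Rsf^\star/\Rsh$ is polynomially large on some networks. A constant-factor characterization for general relay networks must therefore use nonlinear delivery or non-Shannon inequalities. It is also open whether the gap can grow faster than $\sqrt{\Nsf/\Msf}$ when users have three or more relays.

\end{document}
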